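\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp convergence rates for density estimation by total variation inversion of half space and spherical Radon transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting sample points in half spaces approximates the half space Radon transform of a probability density on $\R^n$. Webber, Hussey, Miller and Aeron bounded the error in these data and deduced that the density can be recovered in $L^2$ at the rate $m^{-1/(2n+4)}$ from $m$ observations. We replace their global estimate by a local one, and prove a pointwise error bound for least squares inversion with a total variation penalty. Under their Sobolev hypothesis the bound gives the minimax rate. For bounded densities of bounded variation it gives the $L^2$ rate $m^{-(n+2)/(2n^2+5n+4)}$, and we show that no choice of the regularization parameter does better. With counts in small balls the same method attains the rate $(\log m/m)^{1/(2n)}$ for $n\ge3$, which we show to be minimax, and it loses only a logarithmic factor for $n=2$. In the plane the exponent $1/8$ thus becomes $2/11$ for half spaces and $1/4$ for balls.
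\end{abstract}

\section{Introduction}

\textbf{Motivation}: Let $X_1,\dots,X_m$ be independent draws from an unknown density $f$ on the unit ball of $\R^n$, $n\ge2$. The fraction $g_m(s,\theta)$ of the points lying in $\{x\cdot\theta\le s\}$ estimates the half space Radon transform $g=R_Hf$, a function on $Z=\R\times S^{n-1}$. Density estimation can therefore be treated as tomography. Webber, Hussey, Miller and Aeron \cite{WHMA} proposed to invert such counts, or counts in balls, by least squares with a Total Variation (TV) penalty, so that the edges of $f$ survive. Their main theorem \cite[Theorem 6.1]{WHMA} states that for smooth $f$, with probability at least $1-p$,
\begin{equation}\label{old1}
\|g-g_m\|_{L^2(Z)}^2\le |S^{n-1}|\,\frac{\log(2K/p)}{m}+\epsilon(K),
\end{equation}
where $\epsilon(K)$ is the error of a quadrature with $K$ directions. A Sobolev stability estimate turns this into their convergence rate \cite[Corollary 6.2]{WHMA}: if $\|f\|_{H^{1/2}}\le\rho$, a reconstruction $f_m$ satisfies
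\begin{equation}\label{old2}
\|f-f_m\|_{2}\le C(n,\rho)\Big(\frac{\log(2K/p)}{m}+\epsilon(K)\Big)^{\frac1{2n+4}}.
\end{equation}
This argument makes no use of the TV penalty, and it does not say where the error is located. Our aim is to find the true error of the TV reconstruction, especially when $f$ has edges.

\section{Relevant literature}

Tomographic density estimation goes back to O'Sullivan and Pawitan \cite{OP}. The closest work since \cite{WHMA} is that of Gerber, Jiang, Polyanskiy and Sun \cite{GJPS}. They identify the $L^2(Z)$ distance with the energy distance, whose empirical error is of order $m^{-1/2}$, so that $K$ is not needed in \eqref{old1}. Over $H^\beta$ balls they obtain the $L^1$ rate $m^{-\beta/(2\beta+n+1)}$ for minimum distance estimators based on half spaces. At $\beta=1/2$ this is again the exponent in \eqref{old2}. They show that the exponent in their stability inequality is optimal, and they reach the Sobolev minimax rate $m^{-\beta/(2\beta+n)}$ \cite{IK}, up to logarithms, by replacing half space indicators with other ridge functions.

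For bounded functions of bounded variation the minimax $L^2$ exponent is $1/(2n)$. It is known to be attained, up to logarithms, by methods unrelated to Radon counts. These include variable bandwidth kernels \cite{GL}, TV denoising on a grid \cite{HR,SWT}, and TV minimization under multiscale constraints in the white noise model \cite{ALM} (see \cite{AM} for inverse problems). These analyses do not cover least squares on half space data, where the misfit is a Sobolev norm of order $-(n+1)/2$. Negative norms were combined with TV in \cite{OSV}. Level sets and boundedness of TV minimizers have been studied through the optimality condition in \cite{CDPP,BIM}, and we take a similar point of view.

We borrow the truncation method of De Giorgi \cite{DG} and Stein's comparison of Riesz and Bessel potentials \cite[Chapter V]{Stein}. The idea of integrating a pointwise bound to obtain rates for inhomogeneous smoothness is from \cite{LMS,GL}. For spherical data we adapt the dual norm argument of \cite{HR}.

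\section{Main contributions}

\begin{itemize}
\item We localize both steps that lead to \eqref{old2}, the data estimate and the stability estimate. The result is a pointwise error bound for the half space TV reconstruction of an arbitrary density (Theorem \ref{main}).
\item Under the hypothesis of \cite{WHMA} the bound raises the exponent in \eqref{old2} to $1/(2n+2)$. It also gives the minimax rate in the uniform norm for H\"older densities, and in $L^1$ for bounded densities of bounded variation (Corollary \ref{rates}).
\item On the latter class we determine the exact rate of the method in $L^q$ for every finite $q\ge1$ but one. The lower bound holds for all values of the regularization parameter simultaneously (Theorem \ref{sharp}).
\item We prove that spherical data give a polynomially faster $L^2$ rate than half space data. For $n\ge3$ this rate is minimax, including its logarithm (Theorem \ref{sph}). Equal rates for the two transforms were anticipated in \cite[Section 6]{WHMA}.
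\end{itemize}

Bounded densities of bounded variation lie in $H^\beta$ for all $\beta<1/2$, and in general for no larger $\beta$. The $L^2$ exponents for such densities compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & exponent & $n=2$\\ \hline
Half space bounds of \cite{WHMA,GJPS} at $\beta=1/2$ & $1/(2n+4)$ & $1/8$\\
Best possible from $H^{1/2}$ smoothness alone & $1/(2n+2)$ & $1/6$\\
Half spaces with TV (this paper, exact) & $(n+2)/(2n^2+5n+4)$ & $2/11$\\
Balls with TV (this paper, minimax) & $1/(2n)$ & $1/4$\\ \hline
\end{tabular}
\end{center}

\section{Organisation of the paper}

Section \ref{idea} defines the estimator and states the two local estimates. Section \ref{errors} contains the error bounds and their optimality, and section \ref{concl} lists what remains open. The longer proofs are in appendices \ref{appA}--\ref{appC}.

\section{The main idea and approach}\label{idea}

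\subsection{Preliminaries and the estimator}

We use the following notation.
\begin{enumerate}
\item $n\ge2$, $n'=n/(n-1)$ and $a=(n+1)/2$. Open balls are written $B_r(x)$, with $B_r=B_r(0)$ and $\Omega=B_1$.
\item The density $f$ vanishes outside $\Omega$, $f^*$ is its Hardy--Littlewood maximal function, and $\mu_m=\frac1m\sum_i\delta_{X_i}$. Functions, including constants, are identified with the measures they define.
\item $\hat\nu(\xi)=\int e^{-ix\cdot\xi}\dd\nu(x)$ and $\|\nu\|_{H^s}^2=(2\pi)^{-n}\int(1+|\xi|^2)^s|\hat\nu|^2\dd\xi$. For a convolution kernel $\phi$ we put $\phi_r=r^{-n}\phi(\cdot/r)$.
\item $\TV(v)=|Dv|(\R^n)$, and $BV=\{v\in L^1(\R^n):\TV(v)<\infty\}$.
\item $\mathcal F(L)$ is the set of densities on $\Omega$ with $\|f\|_\infty\le L$ and $\TV(f)\le L$.
\end{enumerate}
The positive constants $c,C$ may change from line to line. Since $a>n/2$, we have $\|\varphi\|_\infty\le C\|\varphi\|_{H^a}$ and $\|\nu\|_{H^{-a}}\le C|\nu|(\R^n)$. We need three standard facts about TV \cite[Chapter 3]{AFP}. The first is the Sobolev inequality $\|v\|_{n'}\le C\,\TV(v)$ for $v\in L^{n'}(\R^n)$. The others are
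\begin{equation}\label{facts}
\|v(\cdot+z)-v\|_1\le|z|\,\TV(v),\qquad \TV(v)=\TV(\min(v,l))+\TV((v-l)_+)\quad(l\in\R).
\end{equation}

\begin{definition}
The half space and spherical transforms of a measure $\nu$ are
\[
R_H\nu(s,\theta)=\nu\{x:x\cdot\theta\le s\},\qquad R_M\nu(s,x)=\nu(B_s(x)).
\]
\end{definition}

Thus $g_m=R_H\mu_m$. For a finite signed measure of total mass zero, the Fourier slice theorem and Plancherel's theorem give
\begin{equation}\label{slice}
\|R_H\nu\|^2_{L^2(Z)}=2(2\pi)^{n-1}\|\nu\|_-^2,\qquad \|\nu\|_-^2:=(2\pi)^{-n}\int|\xi|^{-2a}|\hat\nu(\xi)|^2\dd\xi .
\end{equation}
If $v\in L^{n'}(\R^n)$ then $\hat v\in L^n$, so $\|v-\mu_m\|_-^2\in[0,\infty]$ is defined. By \eqref{slice} it is a fixed multiple of the least squares misfit $\|R_Hv-g_m\|^2_{L^2(Z)}$, extended to $L^{n'}$. The following is therefore the continuous form of the TV reconstruction in \cite[Section 7]{WHMA}.

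\begin{definition}\label{est}
For $\lambda>0$ let $v_\lambda$ minimize
\[
\tfrac12\|v-\mu_m\|_-^2+\lambda\,\TV(v)\qquad\text{over }v\in L^{n'}(\R^n).
\]
The half space TV estimate is $f_m=v_\lambda 1_\Omega$.
\end{definition}

The functional is finite at any density in $C_0^\infty$. It is strictly convex on its domain, lower semicontinuous, and coercive by the Sobolev inequality. As $L^{n'}$ is reflexive, $v_\lambda$ exists and is unique. By uniqueness and weak compactness it depends weakly continuously on the sample. We define $v_\lambda(x)$ as the upper limit of its averages over $B_{1/j}(x)$, $j\to\infty$, which gives a jointly measurable version.

\subsection{Localization: the core idea}

The left side of \eqref{old1} is dominated by low frequencies, where inversion is harmless. The passage to \eqref{old2} treats all of that error as if it occurred at the finest resolved frequency. We measure the error one position and one scale at a time.

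\begin{definition}
Let $\eta(z)=(1+|z|^2)^{-n}$. For $x\in\R^n$, $r>0$ and a signed measure $\nu$, put
\[
N_{x,r}(\nu)=\|\eta\,\nu^{x,r}\|_{H^{-a}},\qquad\text{where }\nu^{x,r}(E)=r^{-n}\nu(x+rE).
\]
\end{definition}

This is a seminorm in $\nu$, and
\begin{equation}\label{NL1}
N_{x,r}(\nu)\le Cr^{-n}\int\eta\Big(\frac{y-x}r\Big)\dd|\nu|(y).
\end{equation}
To interpret it, multiply $\nu$ by the window $\eta((\cdot-x)/r)$, take the half space transform, and apply in $s$ the high-pass filter with symbol $(r^2\tau^2/(1+r^2\tau^2))^{a/2}$. The squared $L^2(Z)$ norm of the result is a constant times $r^{2n+1}N_{x,r}(\nu)^2$. The next lemma is thus a local form of \eqref{old1}. For bounded $f$ and $mr^n\ge1$ it replaces $1/m$ by $r^{n+1}/m$.

\begin{lemma}\label{noise}
\textup{(a)} For all $x$, $r$ and $k\ge2$,
\[
\|N_{x,r}(\mu_m-f)\|_{L^k(\PP)}\le C(n)\bigg(\sqrt{\frac{k f^*(x)}{mr^n}}+\frac{k}{mr^n}\bigg).
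\]
\textup{(b)} Suppose $\|f\|_\infty\le L$, $m\ge3$, $r_0\le1$ and $mr_0^n\ge\log m$. With probability at least $1-1/m$, we have $N_{x,r}(\mu_m)\le C(n,L)$ for all $x$ and all $r\ge r_0$.
\end{lemma}

\begin{proof}
Independent, identically distributed vectors $Y_i$ in a separable Hilbert space, with $\|Y_i\|\le b$, satisfy \cite[Theorem 4.1]{Pin}
\begin{equation}\label{ros}
\Big(\EE\Big\|\frac1m\sum_{i=1}^m(Y_i-\EE Y_i)\Big\|^k\Big)^{1/k}\le C\bigg(\sqrt{\frac{k\,\EE\|Y_1\|^2}m}+\frac{kb}m\bigg),\qquad k\ge2.
\end{equation}
Take $Y_i=r^{-n}\eta(z_i)\delta_{z_i}\in H^{-a}$ with $z_i=(X_i-x)/r$. Then $\|Y_i\|\le Cr^{-n}$. Also $\EE\|Y_i\|^2\le Cr^{-n}f^*(x)$, because $\eta^2$ is radially decreasing and integrable. This proves (a).

For (b), at most $Cm$ cubes of the grid $r_0\mathbb Z^n$ meet $\Omega$. By Chernoff's bound and a union bound, each has $\mu_m$-mass at most $C(n,L)r_0^n$, outside an event of probability $1/m$. For $r\ge r_0$ the window in \eqref{NL1} varies by a bounded factor on each cube, and (b) follows.
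\end{proof}

The second ingredient is a deterministic local stability estimate. It says that $v_\lambda$ is uniformly close to a constant wherever the data are close to that constant in the weak sense measured by $N_{x,r}$.

\begin{proposition}\label{local}
Let $\lambda,r>0$, $x\in\R^n$ and $b\in\R$. Put $A=\lambda r^{-n-2}$ and $N=N_{x,r}(\mu_m-b)$. Then $v=v_\lambda$ satisfies, with $C=C(n)$,
\begin{align}
\sup_{B_r(x)}|v-b|&\le CA\,(1+N/A)^{n+2},\label{sup}\\
|Dv|(B_{s/2}(x))&\le CA\,(1+N/A)^{n+3}s^{n-1}\qquad(0<s\le r).\label{var}
\end{align}
\end{proposition}

\begin{proof}
See appendix \ref{appA}.
\end{proof}

\section{Error estimates}\label{errors}

We measure the oscillation of $f$ near $x$ by
\[
\omega(x,r)=\sup_{0<s\le r}\int\eta(z)\,|f(x+sz)-f(x)|\dd z .
\]
Our main theorem needs no smoothness or boundedness of $f$.

\begin{theorem}\label{main}
Let $f$ be a density on $\Omega$, let $1\le q<\infty$ and $0<p<1$, and put $t=\log(e/p)$. Choose $h>0$ such that $\sigma:=\sqrt{t/(mh^n)}\le1$, and set $\lambda=\sigma h^{n+2}$. Define
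\[
\mathcal B(x)=\inf_{r>0}\Big(\omega(x,r)+\frac{\lambda}{r^{n+2}}\Big),\qquad \mathcal E(x)=\mathcal B(x)+\sigma\,(1+f^*(x)).
\]
There is $C=C(n,q)$ such that
\begin{equation}\label{point}
\|f_m(x)-f(x)\|_{L^{qt}(\PP)}\le C\,\mathcal E(x)\qquad\text{for every }x\in\Omega,
\end{equation}
and $\|f_m-f\|_{q}\le C\|\mathcal E\|_{L^q(\Omega)}$ with probability at least $1-p$.
\end{theorem}

\begin{proof}
See appendix \ref{appA}.
\end{proof}

The infimum is taken separately at each point, so a single $\lambda$ gives finer resolution near edges. To state the resulting rates, put
\[
q_0=\frac{n+3}{n+2},\qquad \bar q=\max(q,q_0),\qquad \gamma(q)=\frac{n+2}{n(n+2)\bar q+n+4}.
\]
In particular $\gamma(q)=1/(n+2)$ for $q\le q_0$, and $\gamma(2)=(n+2)/(2n^2+5n+4)$.

\begin{corollary}\label{rates}
Let $0<\beta\le1$ and $t=\log(e/p)\le m$. For the values of $\lambda$ given in the proof, each of the following holds with probability at least $1-p$. The constants do not depend on $m$, $p$ or the particular $f$ in the class.
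\begin{enumerate}
\item[\textup{(a)}] If $\|f\|_{H^\beta}\le\rho$, then $\|f_m-f\|_2\le C(t/m)^{\beta/(2\beta+n)}$.
\item[\textup{(b)}] If $f\in\mathcal F(L)$, $1\le q<\infty$ and $q\ne q_0$, then $\|f_m-f\|_q\le C(t/m)^{\gamma(q)}$.
\item[\textup{(c)}] If $|f(x)-f(y)|\le\rho|x-y|^\beta$ on $\R^n$ and $t'=\log(em/p)\le m$, then $\|f_m-f\|_\infty\le C(t'/m)^{\beta/(2\beta+n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\eta_s\le2^n\eta_{s'}$ for $s\le s'\le2s$,
\[
\omega(x,r)\le2^n\sum_{j\ge0}\int\eta(z)\,|f(x+2^{-j}rz)-f(x)|\dd z .
\]
Also $\int\eta(z)(1+|z|)\dd z<\infty$. Minkowski's inequality, the bound $\|f(\cdot+z)-f\|_2\le2|z|^\beta\|f\|_{H^\beta}$ and \eqref{facts} therefore give
\begin{equation}\label{osc}
\|\omega(\cdot,r)\|_2\le Cr^\beta\|f\|_{H^\beta},\qquad \|\omega(\cdot,r)\|_1\le Cr\,\TV(f).
\end{equation}

(a) Take $h=(t/m)^{1/(2\beta+n)}$ in Theorem \ref{main}, so that $\sigma=h^\beta$. We have $\mathcal B\le\omega(\cdot,h)+\sigma$ and $\|f^*\|_2\le C\rho$. Hence $\|\mathcal E\|_{L^2(\Omega)}\le C\sigma$.

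(b) Choose $h$ so that $\sigma=(t/m)^{\gamma(q)}$. Then $h^n=\sigma^{1/\gamma(q)-2}=\sigma^{n\bar q-n/(n+2)}$, and so
\begin{equation}\label{lam}
\lambda=\sigma h^{n+2}=\sigma^{(n+2)\bar q}.
\end{equation}
Given $y>0$, take $r=(\lambda/y)^{1/(n+2)}$. By \eqref{osc} and Markov's inequality,
\[
|\{\mathcal B>2y\}|\le|\{\omega(\cdot,r)>y\}|\le CLr/y=CL\,\sigma^{\bar q}y^{-q_0}.
\]
Letting $r\to\infty$ shows also that $\mathcal B\le CL$. If $q>q_0$, then
\[
\int_\Omega\mathcal B^q\le C\sigma^q\int_0^{CL}y^{q-1-q_0}\dd y\le C\sigma^q .
\]
If $q<q_0$, then
\[
\int_\Omega\mathcal B^q\le C\sigma^q+C\sigma^{q_0}\int_\sigma^\infty y^{q-1-q_0}\dd y\le C\sigma^q .
\]
As $f^*\le L$, in both cases $\|\mathcal E\|_{L^q(\Omega)}\le C\sigma$.

(c) Take $h=(t'/m)^{1/(2\beta+n)}$, $\sigma=h^\beta=\sqrt{t'/(mh^n)}$ and $\lambda=\sigma h^{n+2}$. Cover $\Omega$ by at most $Ch^{-n}\le Cm$ balls $B_h(y_j)$. By \eqref{NL1}, $N_{y_j,h}(f-f(y_j))\le C\sigma$. Since $f\le\rho$, Lemma \ref{noise}(a) with $k=Ct'$, Markov's inequality and a union bound give $N_{y_j,h}(\mu_m-f)\le C\sigma$ for all $j$, with probability at least $1-p$. On this event \eqref{sup}, with $A=\sigma$, gives $|v_\lambda-f(y_j)|\le C\sigma$ on $B_h(y_j)$. There we also have $|f-f(y_j)|\le\rho\sigma$.
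\end{proof}

Part (a) with $\beta=1/2$ improves \eqref{old2} under the same hypothesis. The rates in (a) and (c) are the classical minimax rates \cite{IK}. So is the rate in (b) for $q<q_0$, since for large $L$ the class $\mathcal F(L)$ contains a ball of Lipschitz densities. For $q>q_0$, and in particular for $q=2$, the exponent $\gamma(q)$ is exact for the method.

\begin{theorem}\label{sharp}
Let $q_0<q<\infty$. There are $L=L(n)$, $c=c(n,q)>0$ and densities $f^{(m)}\in\mathcal F(L)\cap C_0^\infty(\Omega)$ such that, for a sample of size $m$ from $f^{(m)}$,
\[
\PP\Big(\inf_{\lambda>0}\|v_\lambda-f^{(m)}\|_{L^q(\Omega)}\ge c\,m^{-\gamma(q)}\Big)\to1\qquad(m\to\infty).
\]
\end{theorem}

\begin{proof}
See appendix \ref{appB}.
\end{proof}

The infimum is inside the probability. The bound therefore applies to every data-driven choice of $\lambda$, such as the cross validation used in \cite{WHMA}.

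We turn to spherical data, using all balls of radius at most $r$. With $\kappa=|\Omega|^2/(2n+1)$, let $v^M_r$ minimize
\begin{equation}\label{sphest}
\frac1{2\kappa r^{2n+1}}\int_0^r\!\!\int_{\R^n}|R_Mv(s,x)-R_M\mu_m(s,x)|^2\dd x\dd s+r\,\TV(v)
\end{equation}
over $v\in L^{n'}(\R^n)$.

\begin{theorem}\label{sph}
Let $\epsilon_m=(\log m/m)^{1/n}$ if $n\ge3$, and $\epsilon_m=m^{-1/2}\log m$ if $n=2$.
\begin{enumerate}
\item[\textup{(a)}] There are $D,C,m_0$, depending only on $n$ and $L$, such that for $r=D\epsilon_m$, $m\ge m_0$ and $f\in\mathcal F(L)$,
\[
\|v_r^M-f\|_{L^2(\R^n)}\le C\sqrt{\epsilon_m}\qquad\text{with probability at least }1-2/m.
\]
\item[\textup{(b)}] There is $c=c(n)>0$ such that, for $L$ and $m$ large enough in terms of $n$, every estimator $\tilde f$ satisfies
\[
\sup_{f\in\mathcal F(L)}\PP\big(\|\tilde f-f\|_2\ge c\,(\log m/m)^{1/(2n)}\big)\ge\tfrac12 .
\]
\end{enumerate}
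\end{theorem}

\begin{proof}
See appendix \ref{appC}.
\end{proof}

\section{Conclusions and further work}\label{concl}

TV inversion of half space counts converges faster than \eqref{old2} indicates, and its error at a point is governed by the behaviour of the density near that point. The $L^2$ exponent $\gamma(2)$ balances two effects. A large $\lambda$ erases features of width below $\lambda^{1/(n+2)}$, while a small $\lambda$ lets noise through at much coarser scales. Counts in small balls weight all resolved frequencies comparably and avoid this conflict. This is consistent with the better numerical performance of spherical data reported in \cite{WHMA}.

Like \eqref{old2}, our results concern the continuous problem. We minimize over functions on all of $\R^n$ and do not analyse pixel grids or finitely many directions. In Corollary \ref{rates} the value of $\lambda$ depends on the class and the loss, and we have no upper bound for cross validation. The exact rate at $q=q_0$ is not determined here. For $n=2$ a factor $(\log m)^{1/4}$ separates the two parts of Theorem \ref{sph}.

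\appendix

\section{Proof of Proposition \ref{local} and Theorem \ref{main}}\label{appA}

Call a kernel $G$ \emph{admissible} if it is real, even and continuous, decays at least exponentially, and satisfies
\begin{equation}\label{adm}
\hat G(\xi)\ge c\,(1+|\xi|^2)^{-a},\qquad |\partial^\alpha\hat G(\xi)|\le C_\alpha(1+|\xi|^2)^{-a}\quad\text{for all }\alpha.
\end{equation}
The kernel $G^H$ with Fourier transform $(1+|\xi|^2)^{-a}$ is admissible, since it is a multiple of $e^{-|x|}$. We first show that the long range interaction in $\|\cdot\|_-$ can be replaced by this short range kernel, at any scale.

\begin{lemma}\label{VI}
There is $C_0=C_0(n)$ with the following property. For every $r>0$, with $v=v_\lambda$, $\mu=\mu_m$, $G=G^H$ and $A=\lambda r^{-n-2}$,
\begin{equation}\label{V}
\int\varphi\;G_r*(\mu-v)\le A\Big(r\big[\TV(v+\varphi)-\TV(v)\big]+C_0\|\varphi\|_1\Big)\qquad\text{for all }\varphi\in BV.
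\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta=\int_0^\infty e^{-s}p_s\dd s$, where $p_s$ is the heat kernel. Then $\hat\Theta=(1+|\xi|^2)^{-1}$, $\|\Theta\|_1=1$ and $\|\nabla\Theta\|_1\le C\int_0^\infty e^{-s}s^{-1/2}\dd s<\infty$. The binomial series $1-(1-z)^a=\sum_{j\ge1}c_jz^j$ has $\sum|c_j|<\infty$. Hence $\psi=\sum_{j\ge1}c_j\Theta^{*j}$ belongs to $W^{1,1}$, and
\[
1-\hat\psi(\xi)=|\xi|^{2a}(1+|\xi|^2)^{-a}.
\]
Given $\varphi\in BV$, put $\tilde\varphi=\varphi-\psi_r*\varphi\in BV$. Its Fourier transform is $r^{2a}|\xi|^{2a}\hat G(r\xi)\hat\varphi(\xi)$. As $\hat\varphi$ is bounded and $2a>n$, we have $\|\tilde\varphi\|_-<\infty$. Compare $v$ with $v+\delta\tilde\varphi$ in Definition \ref{est}, use the convexity of $\TV$, and let $\delta\downarrow0$. This gives
\[
\langle\mu-v,\tilde\varphi\rangle_-\le\lambda\big[\TV(v+\tilde\varphi)-\TV(v)\big].
\]
The left side is $r^{n+1}\int\varphi\,G_r*(\mu-v)$ by Parseval's identity. That identity applies because $\mu-v$ is a finite measure plus an $L^2$ function, and $G_r*\varphi$ has its Fourier transform in $L^1\cap L^2$. On the right side,
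\[
\TV(v+\tilde\varphi)\le\TV(v+\varphi)+r^{-1}\|\nabla\psi\|_1\|\varphi\|_1.
\]
Dividing by $r^{n+1}$ gives \eqref{V} with $C_0=\|\nabla\psi\|_1$.
\end{proof}

Proposition \ref{local} follows from Lemma \ref{VI} and the next lemma, which we also use for spherical data.

\begin{lemma}\label{general}
Let $G$ be admissible, $\mu$ a finite signed measure, and $v\in L^{n'}(\R^n)$ with $\TV(v)<\infty$. Suppose \eqref{V} holds for some $A,r>0$. Then \eqref{sup} and \eqref{var} hold for all $x$ and $b$, with $N=N_{x,r}(\mu-b)$ and $C=C(n,G,C_0)$.
\end{lemma}

\begin{proof}
Replacing $v$ by $v(x+r\,\cdot)/A$ and $\mu$ by $\mu^{x,r}/A$, we may assume $x=0$ and $r=A=1$. Put $u=v-b$ and $w=G*(\mu-v)$.

\emph{Step 1: a weighted positivity estimate.} Let $\chi(y)=\eta(\varepsilon y)$ with $0<\varepsilon\le1$. Then $P=1/\chi$ is a polynomial of degree $2n$. For a finite signed measure $\nu$ put $T\nu=\chi\cdot G*(P\nu)$. Expanding $P(z)$ about $y$ gives the finite sum
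\[
T\nu(y)=\int\frac{P(z)}{P(y)}G(y-z)\dd\nu(z)=G*\nu(y)+\sum_{1\le|\alpha|\le2n}\frac{\partial^\alpha P(y)}{\alpha!\,P(y)}\,G^{\alpha}*\nu(y),
\]
where $G^\alpha(y)=(-y)^\alpha G(y)$. By \eqref{adm}, convolution with $G$ or $G^\alpha$ is bounded from $H^{-a}$ to $H^a$. For $\alpha\ne0$, the function $\partial^\alpha P/P$ and its derivatives up to order $n$ are bounded by $C\varepsilon$. Multiplication by it therefore has norm at most $C\varepsilon$ on $L^2$ and on $H^n$, and hence on $H^a$. Moreover $\int G*\nu\dd\nu\ge c\|\nu\|_{H^{-a}}^2$ by \eqref{adm}. So we can fix $\varepsilon=\varepsilon(n,G)$ such that
\begin{equation}\label{garding}
\int T\nu\dd\nu\ge c\|\nu\|_{H^{-a}}^2,\qquad \|T\nu\|_\infty+\|T\nu\|_{H^a}\le C\|\nu\|_{H^{-a}}.
\end{equation}
The ratio $\chi/\eta$ is bounded together with each of its derivatives, so $\|\chi(\mu-b)\|_{H^{-a}}\le CN$.

\emph{Step 2: an energy estimate.} Since $\chi\in L^1\cap L^n$, the function $\chi u$ is integrable. Thus the quantities
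\[
U=\|\chi u\|_{H^{-a}},\qquad V=\int\chi^2\dd|Dv|,\qquad I=\int\chi^2|u|
\]
are finite. As $|\nabla\chi^2|\le C\chi^2$, we have $\TV(\chi^2u)\le V+CI$. The formula $D(v-\chi^2u)=(1-\chi^2)Dv-u\nabla\chi^2$ and $0\le\chi\le1$ give
\[
\TV(v-\chi^2u)-\TV(v)\le-V+CI .
\]
Take $\varphi=-\chi^2u$ in \eqref{V}. Using \eqref{garding} and the identity
\begin{equation}\label{chiw}
\chi w=T(\chi(\mu-b))-T(\chi u),
\end{equation}
we obtain
\begin{equation}\label{energy}
V+cU^2\le CNU+CI.
\end{equation}
To bound $I$, let $\phi\in C_0^\infty(B_1)$ be even and nonnegative with integral one. If $\|e\|_\infty\le1$, then $\|\chi\cdot(\phi_\delta*e)\|_{H^a}\le C_\delta$, because $\chi\in H^n$ and $\phi_\delta*e$ has bounded derivatives. By duality $\|\phi_\delta*(\chi^2u)\|_1\le C_\delta U$. Hence, by \eqref{facts},
\[
I\le\|\chi^2u-\phi_\delta*(\chi^2u)\|_1+C_\delta U\le\delta(V+CI)+C_\delta U .
\]
For small $\delta$ this gives $I\le2\delta V+2C_\delta U$. Fix $\delta$ small enough to absorb the term in $V$ into the left side of \eqref{energy}. Then $V+U^2\le C(1+N)U$, so $U\le C(1+N)$ and $I\le C(1+N)^2$. Together with \eqref{garding} and \eqref{chiw} this shows
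\begin{equation}\label{B2}
\int_{B_2}|u|\le C(1+N)^2,\qquad \sup_{B_2}|w|\le C(1+N).
\end{equation}

\emph{Step 3: truncation.} Let $l\in\R$, $u_l=(u-l)_+$, and let $\zeta\in C_0^\infty(B_2)$ with $0\le\zeta\le1$. Since $v-\zeta u_l=b+\min(u,l)+(1-\zeta)u_l$, \eqref{facts} gives
\[
\TV(v-\zeta u_l)-\TV(v)\le-\int\zeta\dd|Du_l|+\int|\nabla\zeta|\,u_l .
\]
Taking $\varphi=-\zeta u_l$ in \eqref{V} and using \eqref{B2}, we find
\begin{equation}\label{cacc}
\int\zeta\dd|Du_l|\le\int\big(|\nabla\zeta|+C(1+N)\zeta\big)\,u_l .
\end{equation}
For $S>0$ put $r_j=1+2^{-j}$, $l_j=S(1-2^{-j})$ and $y_j=\int_{B_{r_j}}u_{l_j}$. Choose $\zeta\in C_0^\infty(B_{r_j})$ equal to one on $B_{r_{j+1}}$, with $|\nabla\zeta|\le C2^j$. By \eqref{cacc} and the Sobolev inequality, $\|\zeta u_{l_{j+1}}\|_{n'}\le C(1+N)2^jy_j$. The set $\{u>l_{j+1}\}\cap B_{r_j}$ has measure at most $2^{j+1}y_j/S$. H\"older's inequality now gives
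\[
y_{j+1}\le C_1(1+N)\,4^j\,(y_j/S)^{1/n}\,y_j .
\]
If $C_1(1+N)(y_0/S)^{1/n}\le4^{-n}$, induction yields $y_j\le4^{-nj}y_0$, and so $u\le S$ almost everywhere on $B_1$. By \eqref{B2} the condition holds for $S=C(1+N)^{n+2}$. The hypotheses are unchanged when $v,\mu,b$ all change sign, so also $u\ge-S$ on $B_1$. This proves \eqref{sup}.

For $0<s\le1$, take $l=-S$ in \eqref{cacc}, and $\zeta\in C_0^\infty(B_s)$ equal to one on $B_{s/2}$ with $|\nabla\zeta|\le C/s$. On $B_1$ we have $u_l=u+S\le2S$. Hence $|Dv|(B_{s/2})\le C(1+N)Ss^{n-1}$, which is \eqref{var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x$ with $\mathcal E(x)<\infty$. Put $A=2\mathcal E(x)$, and define the nonrandom radius $s$ by $\lambda s^{-n-2}=A$. Since $\mathcal B(x)<A$, some $r$ satisfies $\omega(x,r)+\lambda r^{-n-2}\le A$. Then $s\le r$, and \eqref{NL1} gives
\[
N_{x,s}(f-f(x))\le C\omega(x,r)\le CA.
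\]
The ratio $y=h/s$ satisfies $y^{n+2}=A/\sigma\ge1+f^*(x)$. Apply Lemma \ref{noise}(a) with $k=(n+2)qt$, noting that $t/(ms^n)=\sigma^2y^n$. As $y\ge1$ and $\sigma\le1$,
\[
\|N_{x,s}(\mu_m-f)\|_{L^k(\PP)}\le C\big(\sigma y^{n/2}y^{(n+2)/2}+\sigma^2y^n\big)\le C\sigma y^{n+2}=CA,
\]
with $C=C(n,q)$. Thus $N=N_{x,s}(\mu_m-f(x))$ has $\|N\|_{L^k(\PP)}\le CA$. By \eqref{sup} with $b=f(x)$,
\[
\|v_\lambda(x)-f(x)\|_{L^{qt}(\PP)}\le CA\,\|1+N/A\|_{L^k(\PP)}^{n+2}\le CA .
\]
This is \eqref{point}. Since $qt\ge q$, Minkowski's integral inequality bounds the $L^{qt}(\PP)$ norm of $\|f_m-f\|_q$ by $C\|\mathcal E\|_{L^q(\Omega)}$. A random variable exceeds $e$ times its $L^{qt}(\PP)$ norm with probability at most $e^{-qt}\le p$, which gives the last claim.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{appB}

Put $\sigma=m^{-\gamma(q)}$, $h=(m\sigma^2)^{-1/n}$ and $r_0=\sigma^q$. As in \eqref{lam},
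\[
\lambda_0:=\sigma h^{n+2}=r_0^{n+2}.
\]
Since $\gamma(q)<1/2$, we have $h\to0$. Since $nq\gamma(q)<1$, the number $mr_0^n$ is a positive power of $m$. Below, $\delta\in(0,1)$ and $D\ge1$ are constants to be chosen, $m$ is large in terms of them, and $c,C$ do not depend on them.

\emph{The density.} Fix a density $f_0\in C_0^\infty(\Omega)$ equal to a constant $c_0>0$ on $B_{1/2}$. Fix $\zeta\in C_0^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Let $\ell=(\delta r_0)^{1/n}$ and
\[
\vartheta(x)=\delta r_0\,\zeta(x/\ell)\sin\frac{x_1}{\delta r_0},\qquad f=f^{(m)}=f_0+\frac{c_0}4\,\partial_1\vartheta .
\]
We have $\ell\to0$ and, because $n\ge2$, $r_0/\ell\to0$. So for large $m$,
\[
|\partial_1\vartheta|\le2,\qquad\int(\partial_1\vartheta)^2\ge c\ell^n,\qquad \TV(\partial_1\vartheta)\le C\ell^n/(\delta r_0)=C.
\]
Thus $f$ is a smooth density in $\mathcal F(L)$ with $L=L(n)$, and $f\ge c_0/2$ on $B_{1/2}$.

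\emph{The case $\lambda\ge\lambda_0$.} Work on the event of Lemma \ref{noise}(b), which does not depend on $\lambda$. Apply \eqref{var} with $b=0$, $r=\lambda^{1/(n+2)}\ge r_0$ and $s=r_0$. Here $A=1$ and $N\le C$, so $|Dv_\lambda|(B_{r_0/2}(x))\le Cr_0^{n-1}$ for all $x$. Covering $B_\ell$ by such balls gives $|Dv_\lambda|(B_\ell)\le C\ell^n/r_0$. Hence
\[
\Big|\int v_\lambda\,\partial_1\vartheta\Big|\le\|\vartheta\|_\infty|Dv_\lambda|(B_\ell)\le C\delta\ell^n,\qquad\text{while}\qquad\int f\,\partial_1\vartheta=\frac{c_0}4\int(\partial_1\vartheta)^2\ge c\ell^n .
\]
Fix $\delta$ so small that $\int(f-v_\lambda)\partial_1\vartheta\ge c\ell^n/2$. H\"older's inequality on $B_\ell$ then gives
\[
\|v_\lambda-f\|_{L^q(\Omega)}\ge c\,\ell^{n/q}=c\,\delta^{1/q}\sigma\qquad\text{for all }\lambda\ge\lambda_0.
\]

\emph{The case $\lambda\le\lambda_0$.} Let $\phi$ be the mollifier used in Lemma \ref{general}, and put $r=Dh$. The function $\Phi=(1-\Delta)^a\phi$ is in the Schwartz class, and $G^H_r*\Phi_r=\phi_r$. Taking $\varphi=\pm\Phi_r(\cdot-x)$ in \eqref{V} gives, for every sample and every $x$,
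\begin{equation}\label{fit}
|\phi_r*(\mu_m-v_\lambda)(x)|\le C\lambda r^{-n-2}\le C\sigma D^{-n-2}.
\end{equation}
Let $Y=\phi_r*(\mu_m-f)$ and $W=\|Y\|_{L^1(B_{1/4})}$. For $x\in B_{1/4}$ the variable $\phi_r(x-X_1)$ is bounded by $Cr^{-n}$, and for large $m$ its variance lies between $cr^{-n}$ and $Cr^{-n}$. As $mr^n\ge1$, it follows that $\EE Y(x)^2\ge c/(mr^n)$ and $\EE Y(x)^4\le C/(mr^n)^2$. By H\"older's inequality,
\[
\EE|Y(x)|\ge\frac{(\EE Y(x)^2)^{3/2}}{(\EE Y(x)^4)^{1/2}}\ge\frac c{\sqrt{mr^n}}=c\,\sigma D^{-n/2}.
\]
Changing one observation changes $W$ by at most $2/m$, so $\operatorname{Var}W\le2/m=o(\sigma^2)$ by the Efron--Stein inequality. Hence $W\ge c\sigma D^{-n/2}$ with probability tending to one. On this event, which does not depend on $\lambda$, \eqref{fit} gives
\[
\|v_\lambda-f\|_{L^1(\Omega)}\ge\|\phi_r*(v_\lambda-f)\|_{L^1(B_{1/4})}\ge\big(cD^{-n/2}-CD^{-n-2}\big)\sigma .
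\]
Fix $D$ so large that the bracket is positive. Since $\|\cdot\|_{L^1(\Omega)}\le C\|\cdot\|_{L^q(\Omega)}$, the two cases together prove the theorem. \qed

\section{Proof of Theorem \ref{sph}}\label{appC}

\emph{The kernel.} Let $G=\kappa^{-1}\int_0^11_{B_s}*1_{B_s}\dd s$. It is even, nonnegative and Lipschitz, vanishes outside $B_2$, and has integral one. The first term of \eqref{sphest} equals $\frac12\int G_r*\nu\dd\nu$ with $\nu=v-\mu_m$.

The Fourier transform of $1_{B_1}$ is $F(\xi)=(2\pi)^{n/2}|\xi|^{-n/2}J_{n/2}(|\xi|)$. By the asymptotics of Bessel functions, $F$ and each of its derivatives are $O((1+|\xi|)^{-a})$. We have
\[
\hat G(\xi)=\kappa^{-1}\int_0^1s^{2n}F(s\xi)^2\dd s=c\,|\xi|^{-2n-1}\int_0^{|\xi|}y^nJ_{n/2}(y)^2\dd y .
\]
The first expression and $1+s|\xi|\ge s(1+|\xi|)$ give the upper bounds in \eqref{adm}. The second shows that $\hat G$ is positive and asymptotic to a positive multiple of $|\xi|^{-n-1}$. So $G$ is admissible.

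The minimizer $v=v_r^M$ exists and is unique, for the same reasons as $v_\lambda$. By convexity it satisfies
\begin{equation}\label{VM}
\int\varphi\;G_r*(\mu_m-v)\le r\big[\TV(v+\varphi)-\TV(v)\big]\qquad\text{for all }\varphi\in L^{n'}(\R^n).
\end{equation}
In particular \eqref{V} holds with $A=1$. Let $D\ge1$, and let $m\ge3$ be so large that $r\le1$. Then $mr^n\ge\log m$. Lemma \ref{noise}(b) and Lemma \ref{general} with $b=0$ give
\begin{equation}\label{bdd}
\|v\|_\infty\le C(n,L)\qquad\text{with probability at least }1-1/m .
\end{equation}

\emph{The noise.} Let $\Gamma(x)=x/(|S^{n-1}||x|^n)$, so that $\operatorname{div}\Gamma=\delta_0$. Put $Q=\Gamma*G_r$ and $Y=Q*(\mu_m-f)$. Then $\operatorname{div}Y=G_r*(\mu_m-f)$, and
\[
|Q(x)|\le C(r+|x|)^{1-n},\qquad\|\nabla Q\|_\infty\le Cr^{-n}.
\]
Hence $\EE|Q(x-X_1)|^2\le C\Lambda$, where $\Lambda=r^{2-n}$ for $n\ge3$ and $\Lambda=\log(2/r)$ for $n=2$. Outside a ball of radius $C/r$ we have $|Y|\le r/2$ for every sample. Inside it, $Y$ is within $r/4$ of its values on a grid of spacing $cr^{n+1}$, which has at most $m^C$ points. Apply \eqref{ros} with $k=C\log m$, Markov's inequality and a union bound. With probability at least $1-1/m$, at all grid points,
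\[
|Y|\le C\bigg(\sqrt{\frac{\Lambda\log m}m}+\frac{r^{1-n}\log m}m\bigg)\le\frac{Cr}D,
\]
with $C=C(n,L)$. Fix $D\ge4C$. On this event $\|Y\|_\infty\le r/2$.

\emph{Proof of \textup{(a)}.} Work on the intersection of this event and the event in \eqref{bdd}. Put $u=v-f\in L^{n'}\cap L^\infty\subset L^2$. Integration by parts gives $|\int u\operatorname{div}Y|\le\frac r2\TV(u)$. There is no contribution from infinity, since $R^{-1}\int_{R<|x|<2R}|u|\le C\|u\|_{L^{n'}(|x|>R)}\to0$. Taking $\varphi=-u$ in \eqref{VM} yields
\[
0\le\int u\,G_r*u\le\frac r2\TV(u)+r\big[\TV(f)-\TV(v)\big]\le\frac r2\big[3\TV(f)-\TV(v)\big].
\]
Therefore $\TV(u)\le4L$ and $\int u\,G_r*u\le3Lr/2$. By \eqref{facts}, $\|u-G_r*u\|_1\le2r\,\TV(u)$. So
\[
\|u\|_2^2=\int u\,G_r*u+\int u\,(u-G_r*u)\le\tfrac32Lr+8Lr\|u\|_\infty\le Cr .
\]

\emph{Proof of \textup{(b)}.} Let $r=\delta(\log m/m)^{1/n}$ with $0<\delta\le1$, and take $f_0$ and $c_0$ as in appendix \ref{appB}. Place $J\ge cr^{-n}$ disjoint balls $B_r(z_j)$ in $B_{1/2}$. Fix a nonzero $\vartheta\in C_0^\infty(B_1)$ with $\int\vartheta=0$ and $|\vartheta|\le c_0/2$. Put $k=2\lceil r^{1-n}\rceil$. For each $k$-element set $S\subset\{1,\dots,J\}$ let
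\[
f_S=f_0+\sum_{j\in S}\vartheta\big((\cdot-z_j)/r\big).
\]
These are densities, bounded in terms of $n$, with $\TV(f_S)\le\TV(f_0)+Ckr^{n-1}\le C(n)$. So they lie in $\mathcal F(L)$ for large $L$.

There are at least $(J/k)^k$ such sets. At most $2^k(2eJ/k)^{k/2}$ of them share $k/2$ or more elements with a given one. A greedy choice therefore gives a family $\mathcal S$ whose pairwise intersections have fewer than $k/2$ elements, and for large $m$
\[
\log|\mathcal S|\ge\frac k2\log\frac J{8ek}\ge ck\log m .
\]
Distinct members satisfy $\|f_S-f_{S'}\|_2^2\ge ckr^n\ge cr$. The Kullback--Leibler divergence of a sample from $f_S$ relative to a sample from $f_0$ is at most
\[
m\int_{B_{1/2}}\frac{(f_S-f_0)^2}{c_0}\le Cmkr^n=C\delta^nk\log m .
\]
Fix $\delta=\delta(n)$ so that this is at most $\frac14\log|\mathcal S|$. By Fano's inequality, any rule for identifying $S$ fails for some $S\in\mathcal S$ with probability at least $3/4-\log2/\log|\mathcal S|\ge1/2$. Applying this to the rule that selects the $f_S$ nearest to $\tilde f$ in $L^2$ proves (b). \qed

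\end{document}
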